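\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Zw}{\mathcal{Z}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\bloss}{\overline{\ell}}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\KL}[2]{\mathcal{D}_{\mathrm{KL}}(#1\|#2)}
\newcommand{\absgen}{\bigl|\E[\gen(W_n,S_n)]\bigr|}

\title{Generalization Bounds via Martingale Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LN22} proved that the expected generalization error of a learning algorithm is controlled by any strongly convex measure of the dependence between its input and its output. The existing proofs pass through a Legendre--Fenchel conjugate or through the regret bound of an auxiliary online learner. We give a direct proof that needs neither. We reveal the data points one at a time and follow the conditional distribution of the output. The generalization error is the correlation of the increments of this martingale with the losses, and the definition of strong convexity bounds the sum of the squared increments. The Cauchy--Schwarz inequality then gives the theorem in full generality, with the best possible constant.
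\end{abstract}

\section{Introduction}
A learning algorithm receives a data set $S_n=(Z_1,\dots,Z_n)$ of independent points with common law $\mu$ on a measurable space $\Zw$, and returns a possibly random hypothesis $W_n$ in a measurable space $\Ww$. For a loss function $\ell:\Ww\times\Zw\to\real_+$, its \emph{generalization error} is
\[
 \gen(W_n,S_n)=\frac1n\sum_{i=1}^n\ell(W_n,Z_i)-\E\bigl[\ell(W_n,Z')\,\big|\,W_n\bigr],
\]
where $Z'\sim\mu$ is independent of $(W_n,S_n)$.

For subgaussian losses, \citet{RZ16} and \citet{XR17} bounded the mean of this quantity using the mutual information of $W_n$ and $S_n$. \citet{LN22} found that a bound of the same shape follows from strong convexity alone. Their main theorem concerns a nonnegative function $h$ of distributions on $\Ww$ that vanishes at the law of $W_n$ and is $\alpha$-strongly convex with respect to some norm. It states that
\begin{equation}\label{eq:LN}
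 \absgen\le\sqrt{\frac{4\,\E\bigl[h(P_{W_n|S_n})\bigr]\,\E\norm{\bloss(\cdot,Z')}_*^2}{\alpha n}},
\end{equation}
where $\bloss$ is the centered loss and $\norm{\cdot}_*$ is the dual norm.

The purpose of this paper is to give a simpler proof of~\eqref{eq:LN}. Let $Q_i$ be the law of $W_n$ given the first $i$ data points. The proof combines two facts by the Cauchy--Schwarz inequality:
\begin{itemize}
 \item The algorithm can overfit $Z_i$ only to the extent that revealing $Z_i$ moves $Q_{i-1}$ to $Q_i$.
 \item This move raises the expected value of $h$ by at least $\frac\alpha2\E\norm{Q_i-Q_{i-1}}^2$.
\end{itemize}
Each fact takes a few lines to check from the definitions. The argument replaces the constant $4$ by $2$, which is optimal for every $n$.

We know of two earlier proofs. The original one builds $n+1$ joint distributions from a ghost sample and takes the conjugate of the dependence measure over their convex hull. It then locates the maximizers that define this conjugate, bounds a generalized Bregman divergence through a duality between strong convexity and smoothness for a lifted norm, and optimizes a scale parameter. The second and simpler proof comes from the online-to-PAC conversion of \citet{LN23}, which builds on \citet{KST08}. It writes the generalization error as the average regret of an online learner plus a term of mean zero. This reduction is immediate, and the work lies in the regret bound for Follow-the-Regularized-Leader (see \citealp{Ora19}). There one defines the learner by a sequence of minimization problems over distributions, controls consecutive solutions by optimality conditions or by smoothness of the conjugate of $h$, and tunes a learning rate. That route can also deliver the constant $2$. In both proofs, then, strong convexity is used to analyze an auxiliary optimization problem. Our proof contains no optimization problem and no free parameter: strong convexity is applied directly to the distributions $Q_i$.

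The ingredients we use have a long history. Summing the increments of a martingale against a uniformly convex function is the method of \citet{Pis75} in Banach space theory. The variation of a martingale of posteriors is central to repeated games with incomplete information \citep{AM95}, where \citet{Ney13} bounds it by the entropy. Closest to our argument is Theorem~3 of \citet{LS19}, which extends a result of \citet{RVR16} and bounds Bayesian regret by telescoping a convex potential along a martingale and applying the Cauchy--Schwarz inequality. The $Q_i$ themselves appear in \citet{LN22}, as the conditional distributions of the $n+1$ joint laws mentioned above. Our contribution is to observe that this classical argument, applied to the $Q_i$, proves all of~\eqref{eq:LN}.

\section{Preliminaries}\label{sec:prelim}
Let $\Gamma$ be the set of probability distributions on $\Ww$. For a finite signed measure $\nu$ and a $\nu$-integrable function $f$ on $\Ww$, write $\iprod{\nu}{f}=\int f\,\mathrm{d}\nu$. The algorithm is a probability kernel $\kappa$, so that $\kappa(\cdot,s)\in\Gamma$ is the law of its output on the data set $s$. We write $P_n$ for the law of $(W_n,S_n)$ and $Q_0$ for the law of $W_n$. The \emph{centered loss} is $\bloss(w,z)=\ell(w,z)-\E[\ell(w,Z')]$, and hence
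\[
 \gen(W_n,S_n)=\frac1n\sum_{i=1}^n\bloss(W_n,Z_i).
\]

Fix a norm $\norm{\cdot}$ on finite signed measures. Let $\norm{f}_*$ be the supremum of $\iprod{\nu}{f}$ over those $\nu$ of total mass zero with $\norm{\nu}\le1$. All we need from this definition is the inequality
\begin{equation}\label{eq:dual}
 \bigl|\iprod{Q-Q'}{f}\bigr|\le\norm{Q-Q'}\,\norm{f}_* ,
\end{equation}
valid whenever $f$ is integrable under $Q,Q'\in\Gamma$.

A \emph{conditional dependence measure} is a function $h:\Gamma\to\real_+$ with $h(Q_0)=0$. The corresponding \emph{dependence measure} is $H(P_n)=\E[h(\kappa(\cdot,S_n))]$. We call $h$ \emph{$\alpha$-strongly convex}, with $\alpha>0$, if for each $Q'\in\Gamma$ there is a bounded measurable function $g$ such that
\begin{equation}\label{eq:sc}
 h(Q)\ge h(Q')+\iprod{Q-Q'}{g}+\frac\alpha2\norm{Q-Q'}^2\qquad\text{for all }Q\in\Gamma.
\end{equation}
In the setting of \citet{LN22}, $h$ is taken to have bounded subgradients at every point and~\eqref{eq:sc} is required of each of them, so their hypothesis implies ours. Section~\ref{sec:applications} also covers the other usual definition of strong convexity, which does not presuppose subgradients.

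As in that paper, the expectations involved are taken to be well defined. Precisely, $\bloss(W_n,Z_i)$ and $\bloss(W_n,Z')$ are integrable, and the values of $h$ and of the norms that we average are measurable functions of the data. A bound containing an infinite factor is regarded as void.

\section{Main result and proof}\label{sec:main}
The following is Theorem~1 of \citet{LN22}, with $2$ in place of $4$.

\begin{theorem}\label{thm:main}
If the conditional dependence measure $h$ is $\alpha$-strongly convex with respect to $\norm{\cdot}$, then
\[
 \absgen\le\sqrt{\frac{2H(P_n)\,\E\norm{\bloss(\cdot,Z')}_*^2}{\alpha n}}.
\]
\end{theorem}

For the proof, define the law of $W_n$ given $Z_1,\dots,Z_i$ by integrating out the remaining data:
\[
 Q_i=\int\kappa\bigl(\cdot,(Z_1,\dots,Z_i,z_{i+1},\dots,z_n)\bigr)\,\mathrm{d}\mu(z_{i+1})\cdots\mathrm{d}\mu(z_n).
\]
This sequence runs from the marginal $Q_0$ to $Q_n=\kappa(\cdot,S_n)$. It is a martingale: if $\E_{Z_i}$ denotes integration over $Z_i$ alone, then $\E_{Z_i}[Q_i]=Q_{i-1}$ for every value of $Z_1,\dots,Z_{i-1}$.

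We first express the generalization error through the increments of this martingale. Conditioning on $Z_1,\dots,Z_i$ gives
\[
 \E\iprod{Q_i}{\bloss(\cdot,Z_i)}=\E\bigl[\bloss(W_n,Z_i)\bigr].
\]
On the other hand, $Q_{i-1}$ is independent of $Z_i$ and has mean $Q_0$, so
\[
 \E\iprod{Q_{i-1}}{\bloss(\cdot,Z_i)}=\E\bigl[\bloss(W_n,Z')\bigr]=0.
\]
Subtracting and averaging over $i$, we obtain
\begin{equation}\label{eq:identity}
 \E[\gen(W_n,S_n)]=\frac1n\sum_{i=1}^n\E\iprod{Q_i-Q_{i-1}}{\bloss(\cdot,Z_i)}.
\end{equation}
Next we bound the size of the increments.

\begin{lemma}\label{lem:increments}
Under the assumption of Theorem~\ref{thm:main},
\[
 \frac\alpha2\sum_{i=1}^n\E\norm{Q_i-Q_{i-1}}^2\le H(P_n).
\]
\end{lemma}
\begin{proof}
Fix the values of $Z_1,\dots,Z_{i-1}$. This fixes $Q_{i-1}$; let $g$ satisfy~\eqref{eq:sc} at $Q'=Q_{i-1}$. Take $Q=Q_i$ in~\eqref{eq:sc} and integrate over $Z_i$. The linear term vanishes because $\E_{Z_i}[Q_i]=Q_{i-1}$, leaving
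\[
 \E_{Z_i}[h(Q_i)]\ge h(Q_{i-1})+\frac\alpha2\,\E_{Z_i}\norm{Q_i-Q_{i-1}}^2 .
\]
Since $g$ no longer appears, we may integrate over $Z_1,\dots,Z_{i-1}$ regardless of how it was chosen. Chaining the resulting inequalities for $i=1,\dots,n$ proves the claim, as $h(Q_0)=0$ and $\E[h(Q_n)]=H(P_n)$.
\end{proof}

Finally, apply~\eqref{eq:dual} to each term of~\eqref{eq:identity}, followed by the Cauchy--Schwarz inequality and Lemma~\ref{lem:increments}:
\begin{align*}
 \absgen&\le\frac1n\Biggl(\sum_{i=1}^n\E\norm{Q_i-Q_{i-1}}^2\Biggr)^{1/2}\Biggl(\sum_{i=1}^n\E\norm{\bloss(\cdot,Z_i)}_*^2\Biggr)^{1/2}\\
 &\le\frac1n\sqrt{\frac{2H(P_n)}{\alpha}}\,\sqrt{n\,\E\norm{\bloss(\cdot,Z')}_*^2}.
\end{align*}
This proves Theorem~\ref{thm:main}.\qed

\section{Applications}\label{sec:applications}
Common divergences, such as the relative entropy, can be infinite and can lack bounded subgradients. To apply the result to them, we now allow $h:\Gamma\to[0,\infty]$, still with $h(Q_0)=0$. We assume that $h$ is convex, and lower semicontinuous in the topology generated by the maps $Q\mapsto\iprod{Q}{g}$ with $g$ bounded and measurable. For such functions, $\alpha$-strong convexity means that
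\begin{equation}\label{eq:chord}
 h\bigl(\lambda Q+(1-\lambda)Q'\bigr)\le\lambda h(Q)+(1-\lambda)h(Q')-\frac\alpha2\lambda(1-\lambda)\norm{Q-Q'}^2
\end{equation}
for all $\lambda\in(0,1)$ and all $Q,Q'$ at which $h$ is finite. The norm only needs to be finite on differences of such distributions.

The only step of Section~\ref{sec:main} that involves the convexity of $h$ is Lemma~\ref{lem:increments}. There Jensen's inequality can take the place of the subgradient, as it does in \citet{LS19}. Appendix~\ref{app:jensen} recalls why that inequality holds here and checks lower semicontinuity for our examples. We state the variant with a general exponent.

\begin{lemma}\label{lem:chord}
Let $h$ be convex and lower semicontinuous, with $h(Q_0)=0$ and $H(P_n)<\infty$. Suppose that for some $\lambda\in(0,1)$, $c>0$ and $p\ge2$,
\[
 h\bigl(\lambda Q+(1-\lambda)Q'\bigr)\le\lambda h(Q)+(1-\lambda)h(Q')-c\lambda\norm{Q-Q'}^p
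\]
whenever $h(Q)$ and $h(Q')$ are finite. Then $c\sum_{i=1}^n\E\norm{Q_i-Q_{i-1}}^p\le H(P_n)$.
\end{lemma}
\begin{proof}
Put $H_i=\E[h(Q_i)]$. By Jensen's inequality, $0=H_0\le\dots\le H_n=H(P_n)<\infty$. The mixture $\lambda Q_i+(1-\lambda)Q_{i-1}$ has mean $Q_{i-1}$ under $\E_{Z_i}$, so Jensen's inequality and the hypothesis give
\[
 H_{i-1}\le\E\bigl[h\bigl(\lambda Q_i+(1-\lambda)Q_{i-1}\bigr)\bigr]\le\lambda H_i+(1-\lambda)H_{i-1}-c\lambda\,\E\norm{Q_i-Q_{i-1}}^p .
\]
Thus $c\,\E\norm{Q_i-Q_{i-1}}^p\le H_i-H_{i-1}$, and it remains to sum over $i$.
\end{proof}

Under~\eqref{eq:chord}, we can take $p=2$ and $c=\alpha(1-\lambda)/2$ and let $\lambda\to0$. This recovers the conclusion of Lemma~\ref{lem:increments}, and with it the theorem.

\begin{corollary}\label{cor:chord}
The bound of Theorem~\ref{thm:main} holds for every lower semicontinuous $h:\Gamma\to[0,\infty]$ that satisfies $h(Q_0)=0$ and~\eqref{eq:chord}.
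\end{corollary}

The examples below are those of \citet{LN22}, with smaller constants.

\subsection{Mutual information and smoothed relative entropy}
Take $h(Q)=\KL{Q}{Q_0}$, so that $H(P_n)$ is the mutual information $I(W_n;S_n)$, and let $\norm{\nu}_{\mathrm{TV}}=|\nu|(\Ww)$. With $M=\lambda Q+(1-\lambda)Q'$, Pinsker's inequality $\KL{Q}{M}\ge\frac12\norm{Q-M}_{\mathrm{TV}}^2$ yields
\begin{align*}
 \lambda h(Q)+(1-\lambda)h(Q')-h(M)&=\lambda\KL{Q}{M}+(1-\lambda)\KL{Q'}{M}\\
 &\ge\tfrac12\lambda(1-\lambda)\norm{Q-Q'}_{\mathrm{TV}}^2 .
\end{align*}
This is~\eqref{eq:chord} with $\alpha=1$, and the dual norm is at most the supremum norm.

\begin{corollary}
For every learning algorithm,
\[
 \absgen\le\sqrt{\frac{2I(W_n;S_n)\,\E\norm{\bloss(\cdot,Z')}_\infty^2}{n}}.
\]
\end{corollary}

When $\Ww=\real^d$, let $G_\sigma$ denote convolution with the Gaussian law $\mathcal{N}(0,\sigma^2I)$. Since $G_\sigma$ is linear, the same calculation shows that Corollary~\ref{cor:chord} applies with $\alpha=1$ to $h(Q)=\KL{G_\sigma Q}{G_\sigma Q_0}$ and the norm $\norm{G_\sigma\nu}_{\mathrm{TV}}$.

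\subsection{$p$-norm divergences}
Let $1<p<\infty$ and $1/p+1/q=1$. Write $\norm{\nu}_{p,Q_0}$ for the $L_p(Q_0)$ norm of $\mathrm{d}\nu/\mathrm{d}Q_0$, taken to be infinite if there is no density. By H\"older's inequality, the dual norm is at most the $L_q(Q_0)$ norm.

\begin{corollary}
For every learning algorithm, the following hold.
\begin{enumerate}
\item[(a)] If $1<p\le2$, then
\[
 \absgen\le\sqrt{\frac{\E\norm{Q_n-Q_0}_{p,Q_0}^2\;\E\norm{\bloss(\cdot,Z')}_{L_q(Q_0)}^2}{(p-1)n}}.
\]
\item[(b)] If $p\ge2$, then
\[
 \absgen\le\Biggl(\frac{\E\norm{Q_n-Q_0}_{p,Q_0}^p}{n}\Biggr)^{1/p}\Bigl(2\,\E\bigl|\bloss(W_n,Z')\bigr|^q\Bigr)^{1/q}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For $1<p\le2$, the squared $L_p$ norm satisfies~\eqref{eq:chord} with respect to the $L_p$ norm with $\alpha=2(p-1)$ \citep{BCL94}. So (a) is Corollary~\ref{cor:chord} for $h(Q)=\norm{Q-Q_0}_{p,Q_0}^2$.

For $p\ge2$, the inequality of \citet{Cla36} states that
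\[
 \norm{\tfrac{u+v}2}_p^p+\norm{\tfrac{u-v}2}_p^p\le\tfrac12\norm{u}_p^p+\tfrac12\norm{v}_p^p\qquad\text{for all }u,v\in L_p.
\]
Hence Lemma~\ref{lem:chord} applies to $h(Q)=\norm{Q-Q_0}_{p,Q_0}^p$ with $\lambda=1/2$ and $c=2^{1-p}$. Using H\"older's inequality in~\eqref{eq:identity}, we get
\[
 \absgen\le\frac1n\bigl(2^{p-1}H(P_n)\bigr)^{1/p}\Bigl(n\,\E\bigl|\bloss(W_n,Z')\bigr|^q\Bigr)^{1/q},
\]
which is (b).
\end{proof}

\section{Conclusion}
We close with some remarks on the scope of the argument.

\paragraph{The constant.}
Appendix~\ref{app:equality} gives, for every $n$, an example with two hypotheses in which Theorem~\ref{thm:main} holds with equality. The factor $2$ therefore cannot be lowered.

\paragraph{Single-letter guarantees.}
The kernel $z\mapsto P_{W_n|Z_i=z}$ is a learning algorithm with one data point and output law $Q_0$. Applying Theorem~\ref{thm:main} to it for each $i$ gives a bound in the style of \citet{BZV20}:
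\begin{equation}\label{eq:single}
 \absgen\le\frac1n\sum_{i=1}^n\sqrt{\frac{2\,\E\bigl[h(P_{W_n|Z_i})\bigr]\,\E\norm{\bloss(\cdot,Z')}_*^2}{\alpha}}.
\end{equation}
\citet{LN22} state such a bound without proof and without the factor $2$. The same example shows that this factor is needed.

\paragraph{Connection with online learning.}
\citet{ZL19} related the posterior-based analysis of Bayesian regret to the analysis of mirror descent, and \citet{LN22} name that work as an inspiration for their virtual online learner. Our proof stays on the Bayesian side of this correspondence. The joint law of the data and the output is fixed in advance, so the posterior $Q_{i-1}$ is available as a prediction, and there is no need for a learner that performs well on every sequence.

\paragraph{High-probability bounds.}
Like the theorem it proves, our argument concerns expectations only. Regret bounds hold for each realization of the data, which lets \citet{LN23} obtain high-probability guarantees as well. We do not recover those results.

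\appendix

\section{Omitted proofs}
The proof of Theorem~\ref{thm:main} does not use this appendix.

\subsection{Jensen's inequality and lower semicontinuity}\label{app:jensen}
A proper, convex, lower semicontinuous function on a locally convex space is the supremum of its continuous affine minorants \citep[Chapter~I, Proposition~3.1]{ET76}. We apply this to the function $h$ of Section~\ref{sec:applications}, extended by $+\infty$ to the signed measures outside the closed convex set $\Gamma$. The minorants have the form $Q\mapsto a+\iprod{Q}{g}$ with $g$ bounded and measurable. If $M$ is a random distribution with mean $\overline{M}$, each minorant satisfies
\[
 a+\iprod{\overline{M}}{g}=\E\bigl[a+\iprod{M}{g}\bigr]\le\E[h(M)].
\]
Taking the supremum gives $h(\overline{M})\le\E[h(M)]$.

The divergences of Section~\ref{sec:applications} are lower semicontinuous by the standard variational formulas
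\[
 \KL{Q}{Q_0}=\sup_g\bigl\{\iprod{Q}{g}-\log\iprod{Q_0}{e^g}\bigr\},\qquad
 \norm{Q-Q_0}_{p,Q_0}=\sup_{g:\,\norm{g}_{L_q(Q_0)}\le1}\iprod{Q-Q_0}{g},
\]
in which $g$ ranges over bounded measurable functions. For the smoothed relative entropy, note also that $Q\mapsto G_\sigma Q$ is continuous, because the Gaussian convolution of a bounded measurable function is bounded and measurable.

\subsection{A case of equality}\label{app:equality}
Let $\Ww=\Zw=\{-1,1\}$, let $\mu$ be uniform, and let $\ell(w,z)=1+wz$, so that $\bloss(w,z)=wz$. The algorithm returns one of its $n$ data points, chosen uniformly at random. Write $m(Q)$ for the mean of $Q$, set $h(Q)=m(Q)^2/2$, and use the norm $\norm{\cdot}_{\mathrm{TV}}$.

Here $h(Q_0)=0$ and $\norm{Q-Q'}_{\mathrm{TV}}=|m(Q)-m(Q')|$. Therefore~\eqref{eq:sc} holds with $\alpha=1$ and $g(w)=m(Q')w$, and $\norm{\bloss(\cdot,z)}_*=1$ for both values of $z$. With $\overline{Z}=\frac1n\sum_{i=1}^nZ_i$, we have $m(Q_n)=\overline{Z}$, and so
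\[
 \E[\gen(W_n,S_n)]=\E\bigl[\overline{Z}^2\bigr]=\frac1n,\qquad H(P_n)=\frac12\E\bigl[\overline{Z}^2\bigr]=\frac1{2n}.
\]
Both sides of the bound in Theorem~\ref{thm:main} thus equal $1/n$. Moreover, $m(P_{W_n|Z_i})=Z_i/n$ gives $h(P_{W_n|Z_i})=1/(2n^2)$, so~\eqref{eq:single} holds with equality as well.

\end{document}
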